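\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Linear Convergence of Large-Penalty ADMM for Almost Every Perturbation of a Bounded Weakly Convex Problem}
\author{Claude}
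\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the standard ADMM with a fixed penalty $\beta$ for minimizing $f(x)-\ip{v}{x}+g(Ax+u)$ over a convex set. We assume that both blocks are weakly convex, that one of them has a bounded domain, and that $A$ is injective. Neither block has to be smooth, polyhedral or semialgebraic. We prove that, for almost every pair $(v,u)$ for which the problem is feasible, ADMM converges R-linearly to a KKT point from every starting point and for every sufficiently large $\beta$. The result is quantitative. On a ball of strictly feasible data, the pairs for which some penalty $\beta\ge t$ fails have measure at most $C/t$, where $C$ depends only on the dimensions and on coarse bounds for the problem. The proof combines a descent inequality for arbitrary weakly convex blocks with a covering argument for the data whose multipliers are nearly nonunique. Examples show that the order $1/t$ of this uniform bound is optimal, that the required penalty can be exponential in the dimension, and that the exceptional null set can be nonempty. The bound extends to arbitrary $A$ if the constraint set is bounded and a proximal term is added. It also extends to compact manifold constraints if $A=I$, $g$ is Lipschitz and the method is started at a feasible point with a matching multiplier.
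\end{abstract}

\section{Introduction}\label{sec:intro}

The alternating direction method of multipliers (ADMM) is routinely run with a fixed penalty on nonconvex problems in which both blocks are nonsmooth, although most of its convergence theory needs one smooth block. This paper concerns the composite problems
\begin{equation}\label{prob}
\min_{x\in\C}\ f(x)-\ip{v}{x}+g(Ax+u),
\end{equation}
where $A:\R^n\to\R^m$ is linear, $\C\subseteq\R^n$ is closed and convex, and $f+\delta_\C$ and $g$ are weakly convex. We call $\omega=(v,u)\in\R^n\times\R^m$ the \emph{datum}. It consists of the two canonical perturbations of the problem, the tilt $v$ and the shift $u$. The following models are typical.

\medskip
\noindent\textbf{Nonconvex conic programming.} Let $f$ be an indefinite quadratic form, let $\C$ be compact, and let $g$ be the indicator function of a closed convex cone $\mathcal K$, such as the orthant or the semidefinite cone. Then $v$ is the linear cost and $u$ is the constant term in the constraint $Ax+u\in\mathcal K$.

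\medskip
\noindent\textbf{Constrained robust regression.} Let $A$ be a design matrix, $-u$ the vector of observations, and $g$ a nonsmooth loss. Let $f$ be a weakly convex sparsity penalty, such as the minimax concave penalty or its group version, and let $\C$ be a box or a ball.

\medskip
After introducing the variable $y=Ax+u$, ADMM with penalty $\beta>0$ reads
\begin{subequations}\label{admm}
\begin{align}
x^{k+1}&=\argmin_{x\in\C}\ f(x)-\ip{v}{x}+\ip{\lambda^k}{Ax}+\tfrac{\beta}{2}\|Ax+u-y^k\|^2,\label{admm-x}\\
y^{k+1}&=\argmin_{y}\ g(y)-\ip{\lambda^k}{y}+\tfrac{\beta}{2}\|Ax^{k+1}+u-y\|^2,\label{admm-y}\\
\lambda^{k+1}&=\lambda^k+\beta(Ax^{k+1}+u-y^{k+1}).\label{admm-l}
\end{align}
\end{subequations}

For convex problems the convergence of \eqref{admm} is classical \cite{EB}. The usual nonconvex analyses bound the change of the multiplier by means of a Lipschitz gradient in one block \cite{LP,HLR,WYZ,TP,MKLA}. This is not possible when $\C\ne\R^n$ and $g$ is nonsmooth. Several authors therefore change the method. Zhang and Luo \cite{ZL1,ZL2} handle polyhedral constraints with a smoothed proximal term and a small dual step, and their parameters depend on Hoffman constants. Yuan \cite{Yuan} lets the penalty increase. Yurtsever, Mangalick and Sra \cite{YMS} analyze a related splitting whose step size shrinks with the iteration budget. The recent preprint \cite{FP} studies conditions under which fixed-parameter ADMM with a nonsmooth second block has KKT cluster points and $O(\epsilon^{-2})$ complexity.

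Our starting point is the paper of Xie, Yang and Li \cite{XYL}, who keep the scheme \eqref{admm} unchanged. For smooth $f$ and polyhedral $g$, they prove local convergence near a point that satisfies a second-order condition, which implies Rockafellar's strong variational sufficiency \cite{Roc23}. They need a suitable starting point and assume that the primal iterates stay near the solution. Their linear rate also needs a polyhedral $\C$. They give an example in which the scheme cycles at $\beta=2$. This leaves open whether a large fixed penalty gives global convergence, and how large it has to be.

We answer both questions for almost all data. Suppose that $A$ is injective and that one block has a bounded domain. Let $\E_t$ be the set of data for which there are a penalty $\beta\ge t$ and a starting point such that \eqref{admm} does not converge R-linearly to a KKT point. Our main result, Theorem~\ref{thm:main}, states that on a ball $\Omega$ of strictly feasible data the Lebesgue measure of this set satisfies
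\begin{equation}\label{eq:law}
|\E_t\cap\Omega|\le C/t\qquad\text{for all }t>0 .
\end{equation}
The constant depends only on the dimensions, the weak convexity modulus, the extreme singular values of $A$, and bounds on the domain, the data and the optimal values. It does not involve Hoffman constants, curvature bounds or a description of $\C$ and $g$. In particular, almost every feasible datum has a finite penalty threshold. No second-order condition, Kurdyka--{\L}ojasiewicz property or condition on the trajectory is assumed. We know of no earlier global convergence result for \eqref{admm} that covers arbitrary weakly convex blocks, and of no earlier penalty bound that is uniform over such a class.

There are three parts to the work. First, we define a quantitative form of nonuniqueness of multipliers and bound the measure of the data at which it occurs. Second, we prove a descent inequality for \eqref{admm} with a single error term, and we show that this term can dominate only at such data. Finally, we give examples that mark the limits of the theorem. The order $1/t$ in \eqref{eq:law} is optimal for a uniform bound, the required penalty can be exponential in $n$, and no uniform bound holds if only the tilt varies. There is also a problem in the class of \cite{XYL}, with $A=I$, on which ADMM fails for every integer $\beta\ge2$. So the restriction to almost all data is necessary. For the same reason our theorem does not contain that of \cite{XYL}, which concerns a prescribed datum and allows nonunique multipliers.

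Several ideas come from earlier work. Our potential contains twice a Moreau envelope minus a Lagrangian value, a combination modeled on \cite{ZL1,ZL2}. Its quadratic term rests on a weakly convex version of the residual monotonicity of He and Yuan \cite{HY}. Qualitative genericity under tilts and shifts is known for smooth problems \cite{SR}, convex conic problems \cite{PT} and semialgebraic problems \cite{DIL}, and \cite{DL} uses the Minty parametrization for a related purpose. Our covering argument is in the spirit of the theorem of Ewald, Larman and Rogers \cite{ELR} on line segments in the boundary of a convex body.

Section~\ref{sec:pre} fixes the notation and the assumptions. Section~\ref{sec:deg} measures the nearly degenerate data. Section~\ref{sec:conv} proves the convergence theorem and two extensions, and Section~\ref{sec:ex} contains the examples.

\section{Notation and Preliminaries}\label{sec:pre}

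\textbf{Notation.} Norms are Euclidean, $\B(x,r)$ is a closed ball, and $\delta_\C$ is the indicator function of $\C$. For a set $E$ we write $|E|$ for its outer Lebesgue measure. The conjugate of $\phi$ is $\phi^*$, and $\partial\phi$ is its proximal subdifferential. A sequence converges R-linearly to $\bar z$ if $\|z^k-\bar z\|\le c\theta^k$ for some $c>0$ and $\theta\in(0,1)$.

\medskip
\noindent\textbf{Preliminaries.} A function $\phi$ is \emph{$\rho$-weakly convex} if $\phi+\frac\rho2\|\cdot\|^2$ is convex. In that case $\partial\phi(x)+\rho x$ is the subdifferential of this convex function. Hence, for $a\in\partial\phi(x)$ and $a'\in\partial\phi(x')$,
\begin{align}
\phi(z)&\ge\phi(x)+\ip{a}{z-x}-\tfrac\rho2\|z-x\|^2\quad\text{for all }z,\label{eq:sub}\\
\ip{a'-a}{x'-x}&\ge-\rho\|x'-x\|^2.\label{eq:hypo}
\end{align}
The convex sum rule \cite[Theorem~23.8]{Roc70} carries over to weakly convex functions in the same way. We also use the following consequence of Rademacher's theorem and the area formula \cite[Chapter~3]{EG}.

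\begin{proposition}\label{prop:sard}
Let $N:\R^d\to\R^d$ be Lipschitz. For almost every $\omega\in\R^d$, the map $N$ is differentiable with invertible derivative at every point of $N^{-1}(\omega)$.
\end{proposition}

Put $h:=f+\delta_\C$ and $V(u):=\inf_x\{h(x)+g(Ax+u)\}$.

\begin{assumption}\label{as:1}
The functions $h$ and $g$ are proper, lower semicontinuous and $\rho$-weakly convex for some $\rho>0$. The map $A$ is injective. At least one of $\dom h$ and $\dom g$ lies in $\B(0,R)$.
\end{assumption}

For the quantitative bound we also need a quantitative form of strict feasibility.

\begin{assumption}\label{as:2}
There are $r,\Gamma>0$ such that $|V(u)|\le\Gamma$ whenever $\|u\|\le3r$.
\end{assumption}

A \emph{KKT point} for the datum $(v,u)$ is a triple $(x,y,\lambda)$ with
\[
y=Ax+u,\qquad v-A^\top\lambda\in\partial h(x),\qquad\lambda\in\partial g(y).
\]
A datum lies outside $\E_t$ if and only if, for every $\beta\ge t$ and every $(y^0,\lambda^0)$, the scheme \eqref{admm} is well defined and $(x^k,y^k,\lambda^k)$ converges R-linearly to a KKT point.

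We call the problem \emph{normalized} if Assumptions~\ref{as:1} and~\ref{as:2} hold with $n=m$, $A=I$ and $\rho=1$. In that case we put $\Omega_0:=\{(v,u):\|v\|\le R,\ \|u\|\le r\}$. All statements from here to Proposition~\ref{prop:conv} concern a normalized problem. The general case is reduced to this one in the proof of Theorem~\ref{thm:main}.

\section[Nearly Degenerate Data for Problem (1)]{Nearly Degenerate Data for Problem~\eqref{prob}}\label{sec:deg}

In this section we consider the KKT points of all data at once. For $X=(x,y)$ and $Y=(a,\lambda)$ in $\R^{2m}$, put
\[
\Phi(X):=h(x)+g(y),\qquad \Sigma Y:=a+\lambda,\qquad DX:=y-x .
\]
The linear maps $\Sigma$ and $D$ have norm $\sqrt2$. Let $\G$ be the graph of $\partial\Phi$. Then $(X,Y)\in\G$ if and only if $(x,y,\lambda)$ is a KKT point for the datum $(\Sigma Y,DX)$.

\begin{lemma}\label{lem:bound}
There is $K_0\ge1$, depending only on $R,r,\Gamma$, such that every $(X,Y)\in\G$ with $\|DX\|\le2r$ satisfies $\|X\|\le K_0$ and $\|Y\|\le K_0(1+\|\Sigma Y\|)$.
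\end{lemma}

\begin{proof}
If $X'\in\dom\Phi$ and $\|DX'\|\le3r$, then both components of $X'$ have norm at most $R_1:=R+3r$. This bounds $X$. If $\lambda\neq0$, put $u':=DX+r\lambda/\|\lambda\|$ and choose $X'=(x',x'+u')$ with $\Phi(X')=V(u')$, which is possible by compactness. By \eqref{eq:sub},
\[
\Gamma\ge\Phi(X')\ge\Phi(X)+\ip{\Sigma Y}{x'-x}+r\|\lambda\|-4R_1^2 .
\]
Since $\Phi(X)\ge-\Gamma$, we get $r\|\lambda\|\le2\Gamma+4R_1^2+2R_1\|\Sigma Y\|$. Finally, $a=\Sigma Y-\lambda$.
\end{proof}

The function $\Phi+\|\cdot\|^2$ is $1$-strongly convex. Its conjugate $\psi$ is therefore finite and convex, and $J:=\nabla\psi$ is $1$-Lipschitz. We have $(X,Y)\in\G$ if and only if $X=J(Z)$ for $Z=Y+2X$. Thus $Z\in\R^{2m}$ parametrizes $\G$, and the datum that belongs to $Z$ is
\[
N(Z):=\bigl(\Sigma(Z-2J(Z)),\ DJ(Z)\bigr).
\]
We call $\omega$ \emph{calm} if for every $\bar Z\in N^{-1}(\omega)$ there is $\kappa$ such that
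\begin{equation}\label{eq:calm}
\|Z-\bar Z\|\le\kappa\|N(Z)-\omega\|\qquad\text{for all $Z$ near $\bar Z$}.
\end{equation}
Since $N:\R^{2m}\to\R^{2m}$ is Lipschitz, Proposition~\ref{prop:sard} shows that almost every datum is calm.

Calmness will give the linear rate. The size of the penalty is governed by the next notion. It describes two approximate KKT points that have almost the same primal part but different multipliers.

\begin{definition}\label{def:deg}
Let $0<\alpha\le1/8$ and $K>0$. A datum $(v,u)$ belongs to $\D(\alpha,K)$ if there are $(X_0,Y_0),(X_1,Y_1)\in\G$, with $\|X_i\|,\|Y_i\|\le K$ and $\ell:=\|Y_1-Y_0\|>0$, such that
\begin{equation}\label{eq:deg}
DX_0=u,\qquad\|X_1-X_0\|\le\alpha^2\ell,\qquad\|\Sigma Y_i-v\|\le\alpha\ell\quad(i=0,1).
\end{equation}
We call such a pair of points a \emph{witness} of length $\ell$.
\end{definition}

The sets $\D(\alpha,K)$ increase with $\alpha$. The length of a witness can be arbitrarily small, so the definition involves all scales. Given a witness, write $Y_i=(a_i,\lambda_i)$ and put
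\[
\eta:=\alpha\ell,\qquad Z_i:=Y_i+2X_i,\qquad\zeta:=Z_1-Z_0,\qquad\Lambda:=\lambda_1-\lambda_0 .
\]
We have $Y_1-Y_0=(-\Lambda,\Lambda)+(\Sigma Y_1-\Sigma Y_0,0)$, and the last term has norm at most $2\eta$. Hence
\begin{equation}\label{eq:zeta}
\tfrac12\ell\le\|\zeta\|\le\tfrac32\ell,\qquad\|\zeta-(-\Lambda,\Lambda)\|\le3\eta,\qquad\|\Lambda\|\ge\tfrac12\ell .
\end{equation}
For example, if $g$ has an $L$-Lipschitz gradient, then $\|\Lambda\|\le L\alpha^2\ell$, and $\D(\alpha,K)$ is empty for $\alpha^2<1/(2L)$.

To a witness for $\omega=(v,u)$ we attach a tube in the space of $Z$ and a plate in the space of data:
\begin{align*}
T&:=\{Z_0+\theta\zeta+W:\ \tfrac13\le\theta\le\tfrac23,\ \|W\|\le\eta\},\\
P&:=\{\omega'=(v',u'):\ \|\omega'-\omega\|\le40\eta,\ |\ip{u'-u}{\Lambda}|\le87\eta^2\}.
\end{align*}
Both have width of order $\eta$ in $2m-1$ directions. In the remaining direction the tube has length of order $\ell$, while the plate has thickness of order $\alpha^2\ell$.

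\begin{lemma}\label{lem:tube}
Let $\omega$ and $\omega'$ have witnesses, for the same $\alpha$, of lengths $\ell$ and $\ell'\le2\ell$. If their tubes $T$ and $T'$ meet, then $\omega'$ lies in the plate $P$ of $\omega$.
\end{lemma}

\begin{proof}
For $X\in\dom\Phi$ consider the Fenchel gap
\[
G_X(Z):=\Phi(X)+\|X\|^2+\psi(Z)-\ip{X}{Z}.
\]
It is convex and nonnegative, and its gradient $J(Z)-X$ is $1$-Lipschitz. Therefore
\begin{equation}\label{eq:gap}
\|J(Z)-X\|^2\le2G_X(Z),\qquad G_X(Z+W)\le2G_X(Z)+\|W\|^2 .
\end{equation}
We have $G_{X_0}(Z_0)=0$, and convexity gives $G_{X_0}(Z_1)\le\ip{X_1-X_0}{\zeta}\le\frac32\eta^2$. So $G_{X_0}\le\frac32\eta^2$ on the segment $[Z_0,Z_1]$. By \eqref{eq:gap}, $G_{X_0}\le4\eta^2$ within distance $\eta$ of this segment. In the same way $G_{X_0'}\le16\eta^2$ on $T'$, where primes refer to the second witness.

Let $Z\in T\cap T'$. The first inequality in \eqref{eq:gap} gives
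\begin{equation}\label{eq:close}
\|X_0'-X_0\|\le(\sqrt8+\sqrt{32})\eta\le9\eta .
\end{equation}
The function $G_{X_0}-G_{X_0'}$ is affine with gradient $X_0'-X_0$. It is at least $-16\eta^2$ at $Z$ and at most $4\eta^2$ at the two points $Z\pm\zeta/3$. Hence $|\ip{X_0'-X_0}{\zeta}|\le60\eta^2$. Since $\ip{X_0'-X_0}{(-\Lambda,\Lambda)}=\ip{u'-u}{\Lambda}$, it follows from \eqref{eq:zeta} and \eqref{eq:close} that
\[
|\ip{u'-u}{\Lambda}|\le60\eta^2+27\eta^2=87\eta^2 .
\]

It remains to bound $\|\omega'-\omega\|$. By \eqref{eq:close}, $\|u'-u\|\le13\eta$. Write $Z=Z_0+\theta\zeta+W$ as in the definition of $T$. Then
\[
Z-2X_0=(1-\theta)Y_0+\theta Y_1+2\theta(X_1-X_0)+W,
\]
so $\|\Sigma(Z-2X_0)-v\|\le\eta+\sqrt2(2\alpha\eta+\eta)\le3\eta$. Likewise $\|\Sigma(Z-2X_0')-v'\|\le6\eta$. Together with \eqref{eq:close} this gives $\|v'-v\|\le9\eta+18\sqrt2\,\eta\le35\eta$. Thus $\|\omega'-\omega\|\le40\eta$.
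\end{proof}

\begin{proposition}\label{prop:measure}
For $0<\alpha\le1/8$ and $K>0$,
\[
|\D(\alpha,K)|\le40^{2m+2}\,|\B(0,4K)|\,\alpha^2,
\]
where the ball is taken in $\R^{2m}$.
\end{proposition}

\begin{proof}
Fix one witness for each datum in $\D(\alpha,K)$. All lengths are at most $2K$, and all tubes lie in $\B(0,4K)$. Let $c_m$ be the volume of the unit ball of $\R^{2m-1}$. By \eqref{eq:zeta},
\[
|T|\ge\tfrac16\ell\,c_m\eta^{2m-1},\qquad|P|\le348\,\alpha^2\ell\,c_m(40\eta)^{2m-1}\le40^{2m+2}\alpha^2|T| .
\]
For $j=0,1,2,\dots$ in turn, choose a maximal family of witnesses with $2^{-j}K<\ell\le2^{1-j}K$ whose tubes are disjoint from each other and from all tubes chosen before. Each family is finite, by the lower bound on $|T|$. By maximality, the tube of any fixed witness, of length $\ell'$ say, meets a chosen tube whose witness has length $\ell\ge\ell'/2$. By Lemma~\ref{lem:tube}, the plates of the chosen witnesses cover $\D(\alpha,K)$. The chosen tubes are disjoint, so their total volume is at most $|\B(0,4K)|$.
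\end{proof}

The next lemma is not needed for the main theorem. It gives a criterion for a prescribed datum.

\begin{lemma}\label{lem:fixed}
Suppose that $\omega$ is calm and that no two distinct KKT points for $\omega$ have the same $x$. Then, for every $K$, we have $\omega\notin\D(\alpha,K)$ for all small $\alpha$.
\end{lemma}

\begin{proof}
Otherwise take witnesses with $\alpha\to0$. Along a subsequence, their two points converge to KKT points for $\omega$ with the same $x$, and hence to the same point. Thus $Z_0$ and $Z_1$ tend to one $\bar Z\in N^{-1}(\omega)$. Since $\|N(Z_i)-\omega\|\le2\alpha\ell$, inequality \eqref{eq:calm} gives $\ell/2\le\|\zeta\|\le4\kappa\alpha\ell$. This is false for small $\alpha$.
\end{proof}

\section{Global Convergence Analysis}\label{sec:conv}

We first prove a descent inequality with one error term. We then show that this term is harmless outside the sets $\D(\alpha,K)$, and deduce the main theorem.

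Fix $\omega\in\Omega_0$ and $\beta\ge10^4$, and put $q:=\sqrt\beta$. Both subproblems in \eqref{admm} are then strongly convex. Let
\[
p(s):=h(s-u)-\ip{v}{s-u},\qquad F:=p+g,\qquad M(w):=\min_z\Bigl\{F(z)+\frac q2\|z-w\|^2\Bigr\}.
\]
The function $F$ is the objective of \eqref{prob} in the variable $y$. It is proper, $2$-weakly convex and bounded below, and $M$ is its Moreau envelope. We pair $y^k$ with the \emph{next} $x$-iterate and put
\[
s^k:=x^{k+1}+u,\qquad e^k:=s^k-y^k .
\]
For $k\ge1$, and also for $k=0$ if $\lambda^0\in\partial g(y^0)$, the scheme gives
\begin{equation}\label{eq:opt}
\lambda^k\in\partial g(y^k),\qquad-\lambda^k-\beta e^k\in\partial p(s^k),\qquad\lambda^{k+1}-\lambda^k=\beta\bigl(e^k-(y^{k+1}-y^k)\bigr).
\end{equation}
From now on $k$ is such an index. Let $w^k:=y^k-qe^k$, let $\hat y^k$ attain the minimum in $M(w^k)$, and define
\begin{gather*}
\xi^k:=y^k-\hat y^k,\qquad L_k:=p(s^k)+g(y^k)+\ip{\lambda^k}{e^k}+\frac\beta2\|e^k\|^2,\\
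\Psi_k:=2M(w^k)-L_k+\Bigl(\frac{\beta^2}{24}-q^3+\frac\beta2\Bigr)\|e^k\|^2 .
\end{gather*}

\begin{proposition}\label{prop:descent}
We have
\begin{align}
\Psi_k&\ge M(w^k)+\frac{\beta^2}{32}\|e^k\|^2\ge\inf F+\frac{\beta^2}{32}\|e^k\|^2,\label{eq:lower}\\
\Psi_{k+1}&\le\Psi_k-\frac\beta2\|e^k\|^2+48\|\xi^k\|^2.\label{eq:descent}
\end{align}
\end{proposition}

\begin{proof}
We drop the superscript $k$. Apply \eqref{eq:sub} to $p$ at $s$ and to $g$ at $y$, with the subgradients in \eqref{eq:opt}. For every $z$ this gives
\[
F(y+z)\ge L_k+\frac\beta2\|e\|^2-\beta\ip{e}{z}-\frac12\|z-e\|^2-\frac12\|z\|^2 .
\]
Adding $\frac q2\|y+z-w\|^2=\frac q2\|z\|^2+\beta\ip{e}{z}+\frac{q^3}2\|e\|^2$ shows that $M(w)\ge L_k$. Since $\beta^2/24-q^3\ge\beta^2/32$ for $q\ge100$, we obtain \eqref{eq:lower}.

For \eqref{eq:descent}, put
\[
d:=y^{k+1}-y,\qquad b:=e^{k+1}-e,\qquad E:=\|e^{k+1}\|^2-\|e\|^2,\qquad S:=\|d\|^2+\|d+b\|^2 .
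\]
Then $s^{k+1}-s=d+b$ and $E=2\ip{e}{b}+\|b\|^2$. Applying \eqref{eq:hypo} to $g$ and to $p$ at consecutive iterates gives
\[
\beta\ip{e-d}{d}\ge-\|d\|^2,\qquad\beta\ip{d-e-b}{d+b}\ge-\|d+b\|^2 .
\]
The first inequality and the sum of the two yield, respectively,
\begin{equation}\label{eq:second}
\|d\|\le\frac{\beta}{\beta-1}\|e\|,\qquad E+\|b\|^2=2\ip{e+b}{b}\le\frac{2S}{\beta}.
\end{equation}

Next we bound $L_{k+1}$ from below. By \eqref{eq:sub} and \eqref{eq:opt},
\begin{align}
L_{k+1}-L_k&\ge-\ip{\lambda+\beta e}{d+b}+\ip{\lambda}{d}-\frac S2+\ip{\lambda}{b}+\beta\ip{e-d}{e+b}+\frac\beta2E\notag\\
&=\beta\|e\|^2-2\beta\ip{e}{d}-\beta\ip{d}{b}+\frac\beta2E-\frac S2.\label{eq:L}
\end{align}
To bound $M(w^{k+1})$ from above, use $\hat y$ as a test point. Since $q(w-\hat y)=q\xi-\beta e$ and $w^{k+1}-w=d-qb$,
\begin{align}
2M(w^{k+1})-2M(w)&\le2\ip{q\xi-\beta e}{d-qb}+q\|d-qb\|^2\notag\\
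&=2q\ip{\xi}{d}-2\beta\ip{\xi}{b}-2\beta\ip{e}{d}-2\beta\ip{d}{b}+q\|d\|^2+q^3E.\label{eq:M}
\end{align}
When we subtract \eqref{eq:L} from \eqref{eq:M}, the terms in $\ip{e}{d}$ cancel. In $\Psi_{k+1}-\Psi_k$ the total coefficient of $E$ is $\beta^2/24$, so \eqref{eq:second} gives
\[
\Psi_{k+1}-\Psi_k\le-\beta\|e\|^2-\frac{\beta^2}{24}\|b\|^2+\Bigl(\frac\beta{12}+\frac12\Bigr)S+q\|d\|^2-\beta\ip{d}{b}+2q\ip{\xi}{d}-2\beta\ip{\xi}{b}.
\]
We now use $S\le3\|d\|^2+2\|b\|^2$ and
\begin{gather*}
\beta|\ip{d}{b}|\le\frac\beta{16}\|d\|^2+4\beta\|b\|^2,\qquad
2q|\ip{\xi}{d}|\le\frac\beta{16}\|d\|^2+16\|\xi\|^2,\\
2\beta|\ip{\xi}{b}|\le\frac{\beta^2}{32}\|b\|^2+32\|\xi\|^2 .
\end{gather*}
The resulting coefficient of $\|b\|^2$ is $-\beta^2/96+25\beta/6+1$, which is negative. The coefficient of $\|d\|^2$ is $3\beta/8+q+3/2\le0.39\beta$. By \eqref{eq:second}, the term in $\|d\|^2$ is therefore at most $\frac\beta2\|e\|^2$. This proves \eqref{eq:descent}.
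\end{proof}

With $K_0$ from Lemma~\ref{lem:bound}, put
\[
K:=2K_0(1+R),\qquad\beta_1:=\max\{2400,\ 1200K_0,\ 42R/r\}^2 .
\]

\begin{lemma}\label{lem:error}
Let $\beta\ge\beta_1$ and $\alpha:=300/q$. If $\omega\in\Omega_0\setminus\D(\alpha,K)$, then $\|\xi^k\|\le q\|e^k\|/14$ for all $k$.
\end{lemma}

\begin{proof}
We drop the superscript and suppose that $\|e\|<14\|\xi\|/q$. Then $\xi\ne0$ and $\|e\|\le\|\xi\|/100$. We construct a witness for $\omega$. By \eqref{eq:opt}, the point
\begin{equation}\label{eq:point}
X_1:=(s-u,\ y),\qquad Y_1:=(v-\lambda-\beta e,\ \lambda)
\end{equation}
lies in $\G$, and $\Sigma Y_1=v-\beta e$. The optimality of $\hat y$ gives $q\xi-\beta e\in\partial F(\hat y)$. By Assumption~\ref{as:2}, the origin is interior to $\dom g-\dom p$, so the sum rule applies to $F=p+g$. It provides $(X_0,Y_0)\in\G$ with
\[
X_0=(\hat y-u,\ \hat y),\qquad\Sigma Y_0=v+q\xi-\beta e .
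\]
Thus $DX_0=u$, $X_1-X_0=(\xi+e,\xi)$ and $Y_1-Y_0=(-\Lambda-q\xi,\Lambda)$ for some $\Lambda\in\R^m$. In particular, $\|X_1-X_0\|\le2\|\xi\|$. Inequality \eqref{eq:hypo} for $\Phi$ now gives
\[
-\ip{\Lambda}{e}\ge q\ip{\xi}{\xi+e}-4\|\xi\|^2\ge0.7\,q\|\xi\|^2 .
\]
Since $\|e\|<14\|\xi\|/q$, we obtain $\ell:=\|Y_1-Y_0\|\ge\|\Lambda\|\ge\beta\|\xi\|/20>0$. Consequently,
\[
\|X_1-X_0\|\le\frac{40\ell}{\beta}\le\alpha^2\ell,\qquad\|\Sigma Y_i-v\|\le15q\|\xi\|\le\alpha\ell,
\]
which is \eqref{eq:deg}.

It remains to check the size of the witness. One of $\dom p$ and $\dom g$ has diameter at most $2R$, so $\|\xi\|\le2R+\|e\|$. Hence $\|\xi\|\le3R$ and $\|e\|\le42R/q\le r$. As $DX_1=u-e$, Lemma~\ref{lem:bound} applies to both points. It gives $\|X_i\|\le K_0$ and
\[
\max_i\|Y_i\|\le K_0(1+R+\alpha\ell)\le K_0(1+R)+\tfrac12\max_i\|Y_i\|,
\]
because $\alpha K_0\le1/4$. So $\|Y_i\|\le K$ and $\omega\in\D(\alpha,K)$, a contradiction.
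\end{proof}

\begin{proposition}\label{prop:conv}
Let $\beta\ge\beta_1$ and $\omega\in\Omega_0\setminus\D(300/\sqrt\beta,K)$. For every starting point,
\begin{equation}\label{eq:monotone}
\Psi_{k+1}\le\Psi_k-\frac\beta4\|e^k\|^2,
\end{equation}
the iterates are bounded, and all their cluster points are KKT points. If $\omega$ is also calm, the iterates converge R-linearly.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:monotone} follows from \eqref{eq:descent} and Lemma~\ref{lem:error}, since $48/14^2<1/4$. Together with \eqref{eq:lower} it gives $e^k\to0$. Let $(X^k,Y^k)$ be the point \eqref{eq:point} at iteration $k$, and put $Z^k:=Y^k+2X^k$. Then
\[
N(Z^k)=\omega-(\beta e^k,e^k)\to\omega .
\]
By Lemma~\ref{lem:bound} the sequence $Z^k$ is bounded, and its cluster points lie in $N^{-1}(\omega)$. This proves the first part.

By \eqref{eq:opt} and \eqref{eq:second} we also have $Z^{k+1}-Z^k\to0$, so the set of cluster points is connected. If $\omega$ is calm, the points of $N^{-1}(\omega)$ are isolated. Hence $Z^k$ converges to some $\bar Z$, which corresponds to a KKT point $(\bar x,\bar y,\bar\lambda)$. By \eqref{eq:calm},
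\begin{equation}\label{eq:eb}
\|s^k-\bar y\|+\|y^k-\bar y\|+\|\lambda^k-\bar\lambda\|=O(\|e^k\|).
\end{equation}
Since $0\in\partial F(\bar y)$ and $q>2$, we have $M(\bar y)=F(\bar y)$. The envelope is continuous and $\Psi_k$ is nonincreasing, so \eqref{eq:lower} shows that $\Delta_k:=\Psi_k-F(\bar y)\ge0$. On the other hand, the definition of $M$ and inequality \eqref{eq:sub} at the KKT point give
\begin{align*}
M(w^k)&\le F(\bar y)+\frac q2\|w^k-\bar y\|^2,\\
L_k&\ge F(\bar y)+\ip{\lambda^k-\bar\lambda}{e^k}-\frac12\|s^k-\bar y\|^2-\frac12\|y^k-\bar y\|^2 .
\end{align*}
By \eqref{eq:eb}, there is $c>\beta$ with $\Delta_k\le c\|e^k\|^2$ for all large $k$. Then \eqref{eq:monotone} gives $\Delta_{k+1}\le(1-\frac{\beta}{4c})\Delta_k$ and $\|e^k\|^2\le4\Delta_k/\beta$. The R-linear convergence follows from \eqref{eq:eb}.
\end{proof}

In particular, for every $\omega\in\Omega_0$ that satisfies the hypotheses of Lemma~\ref{lem:fixed}, ADMM converges globally and R-linearly for all large $\beta$. We now drop the normalization and prove the main result.

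\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:1} holds.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{as:2} also holds, and let $\Omega:=\{(v,u):\|v\|\le r,\ \|u\|\le r\}$. There is a constant $C$, depending only on $n,m,\rho,R,r,\Gamma$ and the extreme singular values of $A$, such that
\[
|\E_t\cap\Omega|\le C/t\qquad\text{for all }t>0 .
\]
\item[(ii)] For almost every datum for which \eqref{prob} is feasible, there is $\beta_0<\infty$ with the following property. For every $\beta\ge\beta_0$ and every starting point, the scheme \eqref{admm} converges R-linearly to a KKT point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider first a normalized problem, and let $t\ge\beta_1$. The sets $\D(300/\sqrt\beta,K)$ shrink as $\beta$ grows. By Proposition~\ref{prop:conv}, every calm datum in $\E_t\cap\Omega_0$ therefore lies in $\D(300/\sqrt t,K)$. Almost every datum is calm, so Proposition~\ref{prop:measure} gives
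\begin{equation}\label{eq:normal}
|\E_t\cap\Omega_0|\le300^2\cdot40^{2m+2}\,|\B(0,4K)|\,/\,t .
\end{equation}
For $t<\beta_1$ we use the trivial bound $|\Omega_0|\beta_1/t$.

In general, define $h_A(Ax):=h(x)$, and let $h_A=+\infty$ outside the range of $A$. This function is lower semicontinuous and $\rho/\sigma_{\min}(A)^2$-weakly convex. Whenever $A^\top\tilde v=v$, the substitution $x\mapsto Ax$ turns the scheme for $(h,g,A)$ with datum $(v,u)$ into the scheme for $(h_A,g,I)$ with datum $(\tilde v,u)$. It preserves $V$ and the KKT points. Dividing $h_A,g,\tilde v,\lambda$ and $\beta$ by a common constant leaves the primal iterates unchanged and makes the problem normalized. Take
\[
\tilde v=A(A^\top A)^{-1}v+v^\perp,\qquad v^\perp\in\ker A^\top,\quad\|v^\perp\|\le1,
\]
and enlarge $R$ so that $\Omega_0$ contains the rescaled data $(\tilde v,u)$ for all $(v,u)\in\Omega$. Whether $(\tilde v,u)$ is exceptional does not depend on $v^\perp$. Hence (i) follows from the normalized case, Fubini's theorem and a linear change of variables.

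(ii) The feasible shifts form the convex set $U=\dom g-A\dom h$, whose boundary is a null set. For $u$ in a bounded set, the feasible pairs $(x,Ax+u)$ lie in a compact set, so $V$ is locally bounded below. The function
\[
u\mapsto\inf_x\Bigl\{h(x)+g(Ax+u)+\frac\rho2\|x\|^2+\frac\rho2\|Ax+u\|^2\Bigr\}
\]
is convex, has domain $U$ and dominates $V$. So $V$ is also bounded above near each interior point $u_0$ of $U$. For any $v_0$, we may absorb $(v_0,u_0)$ into $f$ and $g$ and apply (i). This shows that $\bigcap_t\E_t$ is a null set in a neighborhood of $(v_0,u_0)$. Countably many such neighborhoods cover $\R^n\times\operatorname{int}U$.
\end{proof}

We close the section with two extensions. The first removes the injectivity of $A$ by means of a proximal term. It includes linearized ADMM, for which $B^\top B=\|A\|^2I-A^\top A$.

\begin{corollary}\label{cor:prox}
Let $h$ and $g$ be as in Assumption~\ref{as:1}, with $\dom h\subseteq\B(0,R)$, and let $A$ be arbitrary. Choose a matrix $B$ with $\ker A\cap\ker B=\{0\}$, and add $\frac\beta2\|B(x-x^k)\|^2$ to the objective in \eqref{admm-x}. Then both parts of Theorem~\ref{thm:main} hold for the resulting scheme, with the singular values of $x\mapsto(Ax,Bx)$ in place of those of $A$.
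\end{corollary}

\begin{proof}
We may take $B$ to be square. Apply the theorem to the injective map $x\mapsto(Ax,Bx)$ and the function $(y,y')\mapsto g(y)$, with shift $(u,u')$. If the added components start at $(y',\lambda')=(Bx^0+u',0)$, they equal $(Bx^k+u',0)$ at iteration $k$. The other components then follow the proximal scheme, whatever $u'$ is. Integrating over $u'$ gives the result.
\end{proof}

The second extension allows nonconvex constraint sets. Suppose that $\C$ is compact and that there is $\varrho>0$ such that
\begin{equation}\label{eq:reach}
\dist\Bigl(x'+\varrho\frac{x-x'}{\|x-x'\|},\ \C\Bigr)=\varrho\qquad\text{whenever $x'$ is a nearest point of $\C$ to $x\notin\C$}.
\end{equation}
This holds for sets of positive reach \cite[Theorem~4.8]{Fed}, and in particular for compact $C^2$ submanifolds such as spheres and Stiefel manifolds.

\begin{corollary}\label{cor:reach}
Let $A=I$ and let $\C$ be a nonempty compact set that satisfies \eqref{eq:reach}. Let $f$ and $g$ be finite and weakly convex on $\R^n$, and let $g$ be Lipschitz. There is a constant $C$ such that, for every $t>0$, the following holds for all data with $\|v\|,\|u\|\le1$ outside a set of measure at most $C/t$. For every $\beta\ge t$, the scheme \eqref{admm} started with $y^0\in\C+u$ and $\lambda^0\in\partial g(y^0)$ converges R-linearly to a KKT point.
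\end{corollary}

\begin{proof}
The function
\[
\phi(x):=\sup\bigl\{\max(0,\varrho^2-\|x-c\|^2):\ \dist(c,\C)\ge\varrho\bigr\}
\]
is finite, nonnegative and $2$-weakly convex, and it vanishes on $\C$. By \eqref{eq:reach}, $\phi(x)\ge\varrho\dist(x,\C)$ when $\dist(x,\C)\le\varrho$. Divide $f,g,v,\lambda$ and $\beta$ by a large constant. We may then assume that $f$ and $g$ are $\frac13$-weakly convex. We may also assume that a number $L$ bounds $\|v\|$, the Lipschitz constant of $g$ and that of $f$ on $\conv\C$, where $L$ is as small as we wish in terms of $\varrho$ and $\operatorname{diam}\C$.

Run ADMM with $\tilde h:=f+\phi/3+\delta_{\conv\C}$ in place of $h$. This problem is normalized, with $r=1$. As in the proof of Theorem~\ref{thm:main}, we may assume that $t\ge\beta_1$ and discard a set of measure $O(1/t)$ so that all conclusions of Proposition~\ref{prop:conv} hold for every $\beta\ge t$. We claim that every $x^{k+1}$ lies in $\C$.

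Comparing $s^0$ with $y^0$ in the first subproblem gives
\[
F(y^0)\ge L_0\ge F(y^0)-3L\|e^0\|+\frac\beta2\|e^0\|^2,
\]
so $\beta\|e^0\|\le6L$. With $M(w^0)\le F(y^0)+\frac{q^3}2\|e^0\|^2$ we obtain $\Psi_0\le F(y^0)+2L^2$. By \eqref{eq:lower} and \eqref{eq:monotone},
\[
\frac{\beta^2}{32}\|e^k\|^2\le3L\operatorname{diam}\C+2L^2\qquad\text{for all }k\ge0 .
\]
For small $L$ this implies $3L+\beta\|e^k\|\le\varrho/6$. By \eqref{eq:second}, consecutive terms of the sequence $y^0-u,x^1,x^2,\dots$ are then less than $\varrho/3$ apart. Arguing by induction, we may thus assume that $\tau:=\dist(x^{k+1},\C)<\varrho/3$. Apply \eqref{eq:sub} to $\tilde h$ at $x^{k+1}$, with the subgradient $v-\lambda^k-\beta e^k$, and take for $z$ a nearest point of $\C$. This gives
\[
\frac{\varrho\tau}3\le(3L+\beta\|e^k\|)\tau+\frac{\tau^2}2\le\frac{\varrho\tau}6+\frac{\tau^2}2,
\]
which forces $\tau=0$. The claim follows.

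We have $\tilde h\le h$, with equality on $\C$. Hence $x^{k+1}$ is also the unique solution of the original subproblem, and the two schemes generate the same iterates. For the same reason $\partial\tilde h\subseteq\partial h$ on $\C$, so the limit is a KKT point of the original problem.
\end{proof}

\section{Examples}\label{sec:ex}

The four examples below show what cannot be improved in Theorem~\ref{thm:main}. In each of them $f$ is quadratic, $g$ is finite and polyhedral convex, $\C$ is compact and convex, and $A$ is injective. They therefore belong to the class studied in \cite{XYL}.

\begin{example}[the order $1/t$ is optimal]\label{ex:rot}
Given $\beta\ge2$, put $\varepsilon:=\beta^{-1/2}$ and $c:=(1-\varepsilon^2)^{1/2}$, and let
\[
\C=[-1,1],\qquad f(x)=-\tfrac12x^2,\qquad Ax=(\varepsilon x,cx),\qquad g(y)=|y_1| .
\]
The map $A$ is an isometry, and Assumptions~\ref{as:1} and~\ref{as:2} hold with $\rho=R=r=1$ and $\Gamma=3$, for every $\beta$. Put $\bar x:=-u_1/\varepsilon$ and $\bar\nu:=(v+\bar x)/\varepsilon$, and suppose that $|\bar x|<1$ and $|\bar\nu|<1$. Then $\bar x$ is a strict local minimizer.

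Consider iterates of the form $y^k=(0,cx^k+u_2)$ and $\lambda^k=(\nu^k,0)$. Since $\beta c^2=\beta-1$, the scheme preserves this form and reduces to
\begin{equation}\label{eq:rot}
x^{k+1}=x^k-\frac{\varepsilon}{\beta-1}(\nu^k-\bar\nu),\qquad\nu^{k+1}=\nu^k+\beta\varepsilon(x^{k+1}-\bar x),
\end{equation}
as long as these values stay in $(-1,1)$. The linear part of \eqref{eq:rot} has determinant $1$ and trace $2-1/(\beta-1)\in[1,2)$. It is therefore similar to a nontrivial rotation. Every orbit that starts close to $(\bar x,\bar\nu)$, but not at this point, stays close to it and does not converge.

The data with $|\bar x|,|\bar\nu|,|u_2|<1/2$ lie in $\Omega$ and form a set of measure $\varepsilon^2$. Hence $|\E_\beta\cap\Omega|\ge1/\beta$. So no bound of order $o(1/t)$ can hold with a constant that depends only on the quantities in Theorem~\ref{thm:main}(i).
\end{example}

\begin{example}[exponential dependence on the dimension]\label{ex:dim}
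Let $n=2j+1$ and $7\le\beta<2^{n-3}$, and define $\varepsilon$ and $c$ as before. Write $x=(x_0,x',x'')\in\C:=[-1,1]^n$ with $x',x''\in\R^j$, and put $\gamma(z):=\sum_{i=1}^j2^{1-i}z_i$. Let $g(y)=|y_1|$ and
\[
f(x)=-\tfrac12x_0^2+x_0\gamma(x')-2\|x'\|^2-2\|x''\|^2,\qquad Ax=(\varepsilon x_0+\gamma(x''),\ cx_0,\ x',\ x'').
\]
The assumptions hold with $\rho=6$, $R=\sqrt n$, $r=1$ and $\Gamma=O(n)$. The singular values of $A$ lie in $[c,2]$, and the $x$-subproblem is strongly convex.

Take any datum with entries in $[-1,1]$. Every number in $[-2,2]$ is within $2^{1-j}<\varepsilon$ of a value of $\gamma$ on $\{-1,1\}^j$. We can therefore choose sign vectors $x''$ and then $x'$ such that
\[
\bar x:=-\frac{u_1+\gamma(x'')}{\varepsilon}\in(-1,1),\qquad\bar\nu:=\frac{v_0-\gamma(x')+\bar x}{\varepsilon}\in(-1,1).
\]
Keep $x'$ and $x''$ at these values, with zero multipliers and zero residuals in the last $2j$ rows, and let $(x_0^k,\nu^k)$ follow a small orbit of \eqref{eq:rot}. The partial derivative of the $x$-subproblem with respect to a frozen coordinate $z_i=\pm1$ is $-4z_i$ plus a term of size at most $2$. So these coordinates are optimal at their bounds, and the orbit is generated by ADMM. Thus $\Omega\subseteq\E_\beta$. Since $\beta$ can be close to $2^{n-3}$, the ratio $C/|\Omega|$ for these parameters must be at least $2^{n-3}$.
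\end{example}

\begin{example}[the bound needs the shift]\label{ex:shift}
Given $\beta\ge5$, put $\tau:=(\beta-1)^{-1/2}$. Keep $\C$ and $f$ from Example~\ref{ex:rot}, and let
\[
Ax=(x,0),\qquad g(y)=\max_{j\in\mathbb Z,\ |j\tau|\le1}\bigl\{2j\tau y_1-j^2\tau^2+(-1)^jy_2\bigr\}.
\]
We have $g(0)=0$ and $g$ is $\sqrt5$-Lipschitz, so the assumptions hold with constants independent of $\beta$. Let $u=0$ and $|v|\le1/2$. Choose $j$ such that $\bar x:=(j+\frac12)\tau$ satisfies $|v-\bar x|\le\tau/2$. Near $(\bar x,0)$,
\[
g(y)=2\bar xy_1+|\tau(y_1-\bar x)-(-1)^jy_2|+\text{const}.
\]
The point $\bar x$ is stationary, and the multiplier of the absolute value is $(v-\bar x)/\tau\in(-1,1)$. The unit normal of the kink has inner product $\tau/\sqrt{1+\tau^2}=\beta^{-1/2}$ with $(1,0)$. After an orthogonal change of coordinates in the $y$-plane and translations of $y$ and $\lambda$, the local iteration is therefore \eqref{eq:rot}. Hence $\E_\beta$ contains $(v,0)$ for all $|v|\le1/2$. For a fixed shift, there is no uniform bound that tends to zero on the measure of the exceptional tilts.
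\end{example}

\begin{example}[the exceptional null set can be nonempty]\label{ex:null}
For integers $j\ge2$ let $d_j:=(j^{-1/2},(1-1/j)^{1/2})\in\R^2$. In $\R^4$ take $A=I$, $\omega=0$ and
\[
f(x)=-\tfrac12\|x\|^2,\qquad g(y)=|y_1|,\qquad\C=\overline{\conv}\,\{(\pm d_j,d_j):j\ge2\}.
\]
Let $\beta=j$, so that $d_j=(\varepsilon,c)$. Let $(\theta^k,\nu^k)$ be a small nonzero orbit of \eqref{eq:rot} with $\bar x=\bar\nu=0$, and put
\[
x^k=(\theta^kd_j,\ d_j),\qquad y^k=(0,\ c\theta^k,\ d_j),\qquad\lambda^k=(\nu^k,0,0,0).
\]
These points satisfy \eqref{admm-y} and \eqref{admm-l}. The negative gradient of the $x$-subproblem at $x^{k+1}$ has the form $(z^k,d_j)$. Here $z^k\perp d_j$ by Example~\ref{ex:rot}, and $z^k$ is small when the orbit is small. Since $\sup_{i\ne j}\ip{d_i}{d_j}<1$, for a small enough orbit we have
\[
\ip{(z^k,d_j)}{(\pm d_i,d_i)}\le1=\ip{(z^k,d_j)}{x^{k+1}}\qquad\text{for all }i .
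\]
So $(z^k,d_j)$ is normal to $\C$ at $x^{k+1}$. The subproblem is strongly convex, and hence \eqref{admm-x} holds as well. On this single problem, ADMM has a nonconvergent orbit for every integer $\beta\ge2$.
\end{example}

\section{Conclusion}\label{sec:end}

For weakly convex blocks with one bounded domain and an injective coupling, unmodified ADMM with a large fixed penalty converges globally and R-linearly for almost all feasible data. The only obstruction to descent is near nonuniqueness of the multipliers. On a ball of strictly feasible data, it affects a set of measure $O(1/\beta)$, and this order is optimal uniformly over the class.

The result has limits. The limit point is a KKT point and need not be a local minimizer. The linear rate depends on the datum, and we give no bound for it. The constant in the measure estimate is very large, so the theorem is not a practical rule for choosing $\beta$. Our examples also use specially chosen starting points. It would be interesting to know whether a penalty polynomial in the dimension suffices, with high probability, when the starting point is fixed before the datum is drawn.

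\end{document}
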